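Claude

*Autonomous unpublished manuscript*

Research Article

# The Sharp Growth Exponent of the Multipliers in the Second-Order Controlled System for Variational Inequality with Constraints

In this paper, the second-order controlled system of Wang, Chen, and Sun is studied for monotone variational inequalities that need not have a Lagrange multiplier. Their convergence theorem assumes that the multiplier trajectory $u(t)$ is bounded. Under the damping and step size inequalities used in their proof, we show that every accumulation point of a bounded primal trajectory is a solution whenever $t^{-1/3}u(t)$ has a finite limit. On a compact set, a Hölder error bound for the constraints with exponent greater than $1/2$ is therefore sufficient. Then both exponents are shown to be sharp. For every $\theta<1/2$ and $\gamma>1/3$, we construct a problem with affine mappings on a compact convex set, a unique solution, and an error bound with exponent $\theta$. On this problem, every trajectory satisfies $\|u(t)\|=O(t^\gamma)$ and accumulates at a point that is not a solution. The dimension is finite but depends on $\theta$ and $\gamma$. The case $\theta=1/2$ is left open.

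## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuous and monotone, let $g:\mathbb R^n\to\mathbb R^m$ have convex $C^1$ components, and let $\Omega\subseteq\mathbb R^n$ be nonempty, closed, and convex. The problem is to find $x^*\in K=\{x\in\Omega\mid g(x)\le0\}$ with

$$\langle F(x^*),y-x^*\rangle\ge0,\quad\forall y\in K.\tag{1}$$

Its general theory can be found in Facchinei and Pang [1].

Many methods for (1) follow a point $x$ together with a multiplier $u$. Korpelevich [2] introduced the extragradient method, and Rockafellar [3] developed the proximal method of multipliers for variational inequalities. Antipin [4, 5] studied continuous processes with feedback and second-order projection systems. Wang, Chen, and Sun [6] combined these ideas in a second-order system with a controlled process. Their Theorem 1 states that the accumulation points of $x(t)$ solve (1), provided that $u(t)$ and $\dot u(t)$ are bounded and the parameters are suitably chosen. Its proof uses a saddle point of the Lagrange function. Without a constraint qualification, a saddle point may not exist, even if $\Omega$ is compact and $g$ is linear.

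For convex minimization, several results avoid saddle points. Malitsky [7] proved that the averaged iterates of the primal-dual hybrid gradient method accumulate only at solutions if the solution set is nonempty and bounded and the objective is bounded below. Ryu, Liu, and Yin [8] analyzed the objective values of Douglas–Rachford splitting under strong duality, on average and along subsequences. Andrews, Carpentier, and Taylor [9] treated the augmented Lagrangian method for programs that are infeasible or lack a constraint qualification. These arguments rely on an objective function, which problem (1) does not have in general.

We determine how far the bound on $u(t)$ in [6] can be relaxed. The answer can also be expressed through the Hölder error bound

$$\operatorname{dist}(x,K)\le C\|g(x)_+\|^\theta,\quad\forall x\in\Omega,\tag{2}$$

where $0<\theta\le1$ and $g(x)_+$ is the positive part of $g(x)$. Such bounds often survive the failure of Slater's condition; see Sturm [10]. Under the parameter conditions (9) and (10) below, we obtain two results.

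(i) If $x(t)$ is bounded and $t^{-1/3}u(t)$ has a finite limit, then all accumulation points of $x(t)$ solve (1). This applies when $\Omega$ is compact, $K\ne\emptyset$, and (2) holds with $\theta>1/2$.

(ii) In sufficiently high dimension, the conclusion can fail for any growth exponent above $1/3$ and any $\theta<1/2$. It fails from every initial point, with $F$ and $g$ affine and $\Omega$ compact.

To our knowledge, neither threshold has been published for this system. The example in (ii) also applies to the methods of [2, 3] with constant steps.

Section 2 collects the tools. Section 3 recalls the system and proves (i), and Section 4 gives the example for (ii).

## 2. Preliminaries

We write $\Pi_S$ for the projection onto a closed convex set $S$ and $\Pi_+$ for the projection onto $\mathbb R^m_+$.

**Lemma 1** (see [1]). *A point $v\in S$ equals $\Pi_S(z)$ if and only if $\langle z-v,w-v\rangle\le0$ for all $w\in S$. A point $x^*\in K$ solves (1) if and only if $\langle F(y),y-x^*\rangle\ge0$ for all $y\in K$. A solution exists if $K$ is nonempty and compact.*

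Put $Q=\Omega\times\mathbb R^m_+$ and

$$\Phi(x,u)=\big(F(x)+\mathcal Jg(x)^Tu,\,-g(x)\big),\tag{3}$$

where $\mathcal Jg$ is the Jacobian of $g$. Since $F$ is monotone and $g$ is convex, $\Phi$ is monotone on $Q$.

In place of the distance to a saddle point, we use the variance of the trajectory over a moving window. For $\ell\ge1$, let $\varphi_\ell(s)=\ell^{-1}\cos^2(\pi s/(2\ell))$, a probability density on $[-\ell,\ell]$. For a curve $f$ in a Euclidean space and $t\ge\ell$, define

$$E_\ell f(t)=\int f(t+s)\varphi_\ell(s)\,ds,\qquad \operatorname{Var}_\ell f=E_\ell\|f\|^2-\|E_\ell f\|^2.\tag{4}$$

The associated bilinear form is denoted by $\operatorname{Cov}_\ell$.

**Lemma 2.** *For a $C^1$ curve $f$,*

$$\operatorname{Var}_\ell f\le\ell^2E_\ell\|\dot f\|^2,\qquad\|E_\ell\dot f\|^2\le\pi^2\ell^{-2}\operatorname{Var}_\ell f,\tag{5}$$

*and, for $t\ge2\ell$,*

$$\frac{(\operatorname{Var}_\ell f)^{1/2}}{\ell}\le\frac{(\operatorname{Var}_{2\ell}f)^{1/2}}{2\ell}+3(\operatorname{Var}_{2\ell}\dot f)^{1/2}.\tag{6}$$

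*Proof.* Since $\varphi_\ell$ decreases in $|s|$, the Cauchy–Schwarz inequality gives $\|f(t+s)-f(t)\|^2\varphi_\ell(s)\le|s|E_\ell\|\dot f\|^2$. Integration in $s$ proves the first inequality in (5). The second follows from

$$E_\ell\dot f=-\int(f(t+s)-E_\ell f)\varphi_\ell'(s)\,ds,\qquad\int(\varphi_\ell')^2/\varphi_\ell=\pi^2/\ell^2.$$

For (6), fix $t$ and put $v=E_{2\ell}\dot f(t)$. The seminorm $\ell^{-1}(\operatorname{Var}_\ell\,\cdot)^{1/2}$ of the line $\tau\mapsto\tau v$ does not depend on $\ell$. Apply the first inequality in (5) to $f(\tau)-\tau v$ at both scales, and use $\varphi_\ell\le2\varphi_{2\ell}$ and the triangle inequality. This gives (6) with the constant $1+\sqrt2$. □

## 3. Second-Order Differential Equation System with Unbounded Multipliers

The system of [6] is

$$\begin{aligned}\mu_1\ddot x+\beta_1\dot x+x&=x^+:=\Pi_\Omega\big(x-\alpha(F(\bar x)+\mathcal Jg(\bar x)^T\bar u)\big),\\ \mu_2\ddot u+\beta_2\dot u+u&=u^+:=\Pi_+(u+\alpha g(\bar x)),\end{aligned}\tag{7}$$

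with the controls

$$\bar u=\Pi_+(u+\alpha g(x)),\qquad\bar x=\Pi_\Omega\big(x-\alpha(F(x)+\mathcal Jg(x)^T\bar u)\big).\tag{8}$$

A trajectory is a $C^2$ solution on $[0,\infty)$. All parameters are positive, and throughout this section we assume that

$$\mu_1<\beta_1^2/2,\qquad\mu_2<\beta_2^2/2,\tag{9}$$

$$\alpha^2\|\Phi(x,\bar u)-\Phi(\bar x,\bar u)\|^2\le\tfrac12\|x-\bar x\|^2\quad\text{along the trajectory}.\tag{10}$$

Let $|F|$, $|g|$, and $|\mathcal J|$ denote Lipschitz constants of $F$, $g$, and $\mathcal Jg$. The proof in [6] assumes $\|\bar u\|\le C_0$ and $\alpha^2[(|F|+C_0|\mathcal J|)^2+|g|^2]<1/2$, which imply (10). For this implication, $C_0$ only needs to bound the multipliers of the nonaffine constraints. If $g$ is affine, then (10) follows from $\alpha^2(|F|^2+|g|^2)\le1/2$, however large $\bar u$ becomes.

Write $z=(x,u)$, $\bar z=(\bar x,\bar u)$, $z^+=(x^+,u^+)$, and $Z=(z,\dot z)$. With $M=\operatorname{diag}(\mu_1I,\mu_2I)$ and $B=\operatorname{diag}(\beta_1I,\beta_2I)$, system (7) reads

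$$G:=z-z^+=-M\ddot z-B\dot z.$$

By (9), the quadratic form

$$|(\xi,v)|^2=\langle B\xi,\xi\rangle+2\langle M\xi,v\rangle+\langle MBv,v\rangle\tag{11}$$

is positive definite. It is the energy that appears in [6], and we use it as the norm on phase space.

For a $C^2$ curve $\xi$, put $\Xi=(\xi,\dot\xi)$ and $G_\xi=-M\ddot\xi-B\dot\xi$. Differentiation gives

$$\frac d{dt}|\Xi|^2+\langle(B^2-2M)\dot\xi,\dot\xi\rangle+\|M\ddot\xi\|^2=\|G_\xi\|^2-2\langle G_\xi,\xi\rangle.$$

Hence there is $c_0>0$ such that

$$\frac d{dt}|\Xi|^2+2c_0|\dot\Xi|^2\le\|G_\xi\|^2-2\langle G_\xi,\xi\rangle.\tag{12}$$

Below, $C$ denotes constants that may depend on the problem, the parameters, and the trajectory, but not on times or window lengths.

**Lemma 3.** *Every trajectory satisfies*

$$\tfrac12\|G\|\le\|z-\bar z\|\le C|\dot Z|,\qquad\alpha g(\bar x)\le\mu_2\ddot u+\beta_2\dot u.\tag{13}$$

*For every $C^1$ curve $w(t)\in Q$, with $W=(w,0)$,*

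$$\frac d{dt}|Z-W|^2+c_0|\dot Z|^2\le2\langle\alpha\Phi(w)+B\dot w,\,w-\bar z\rangle+C\|\dot w\|^2.\tag{14}$$

*Proof.* We treat the two projections as an inexact proximal step, as Monteiro and Svaiter [11] do for the extragradient method. Put $P=z-\bar z$ and $R=z^+-\bar z$, so that $G=P-R$. Let $\varepsilon=\langle G-\alpha\Phi(\bar z),R\rangle$. Since $z^+=\Pi_Q(z-\alpha\Phi(\bar z))$, Lemma 1 gives $\varepsilon\ge0$ and

$$\langle G-\alpha\Phi(\bar z),\bar z-w\rangle\ge-\varepsilon,\quad\forall w\in Q.\tag{15}$$

Also $\bar z=\Pi_Q(z-\alpha\Phi(\bar z)+h)$ with $h=\alpha(\Phi(\bar x,\bar u)-\Phi(x,\bar u))$. Testing this projection with $z^+$ gives $\varepsilon+\|R\|^2\le\|h\|\|R\|$. By (10),

$$\|R\|^2+2\varepsilon\le\|h\|^2\le\tfrac12\|P_x\|^2,\tag{16}$$

where the subscript denotes the primal component. Thus $\|G\|/2\le\|P\|\le4\|G\|$. Together with $u^+\ge u+\alpha g(\bar x)$, this proves (13).

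Since $2\langle G,P\rangle=\|G\|^2+\|P\|^2-\|R\|^2$, inequalities (15), (16), and monotonicity give

$$\|G\|^2-2\langle G,z-w\rangle\le2\alpha\langle\Phi(w),w-\bar z\rangle.$$

For constant $w$, apply (12) to $z-w$. If $w$ moves, the derivative of $|Z-W|^2$ has the additional term

$$-2\langle B(z-w)+M\dot z,\dot w\rangle=2\langle B\dot w,w-\bar z\rangle-2\langle BP+M\dot z,\dot w\rangle.$$

The last term is at most $c_0|\dot Z|^2+C\|\dot w\|^2$. □

Put $V_\ell=\operatorname{Var}_\ell Z$ and $D_\ell=\operatorname{Var}_\ell\dot Z$, both in the norm (11). The next lemma uses a special feature of (8). Because $\bar u$ is computed first and then inserted in $\bar x$, the right side of (16) contains only the primal component.

**Lemma 4.** *If $x(t)$ is bounded, then for $t\ge\ell\ge1$,*

$$\dot V_\ell+c_0D_\ell\le C\ell^{-2}\min\{1,V_\ell\},\tag{17}$$

$$\int_{t+\ell}^{t+3\ell^2}|\dot Z|^2\,d\tau\le CV_\ell(t).\tag{18}$$

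*Proof.* Adding (15) at two times and using monotonicity, we get

$$\langle G(t)-G(t'),\bar z(t)-\bar z(t')\rangle\ge-\varepsilon(t)-\varepsilon(t').\tag{19}$$

Averaging over both times yields $\operatorname{Cov}_\ell(G,\bar z)\ge-E_\ell\varepsilon$. Apply (12) to $\xi(t)=z(t+s)-E_\ell z(t)$ and integrate against $\varphi_\ell(s)$. With (16), we obtain

$$\begin{aligned}\dot V_\ell+c_0D_\ell&\le\operatorname{Var}_\ell G-2\operatorname{Cov}_\ell(G,z)\\&\le\operatorname{Var}_\ell R+2E_\ell\varepsilon-\operatorname{Var}_\ell P\\&\le\tfrac12\|E_\ell P_x\|^2-\|E_\ell R_x\|^2\le\|E_\ell G_x\|^2.\end{aligned}$$

Since $\varphi_\ell$ and $\varphi_\ell'$ vanish at $\pm\ell$,

$$E_\ell G_x=\int(\beta_1\varphi_\ell'-\mu_1\varphi_\ell'')(s)\,x(t+s)\,ds=O(1/\ell).$$

By (5), we also have $\|E_\ell G_x\|^2\le C|E_\ell\dot Z|^2\le CV_\ell/\ell^2$. This proves (17).

On $[t,t+4\ell^2]$, Gronwall's inequality and (17) bound both $V_\ell$ and $\int D_\ell$ by $CV_\ell(t)$. Integrating $E_\ell|\dot Z|^2\le D_\ell+\pi^2V_\ell/\ell^2$ over this interval gives (18). □

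We now pass from long windows to short ones. The waiting times are chosen so that the losses at the successive scales have a bounded product.

**Lemma 5.** *Let $x(t)$ be bounded and $1\le\ell\le\sqrt t/2$. There are $L\in(\sqrt t/4,\sqrt t/2]$ and $t^*\in[2L^2,16L^2]$ such that*

$$V_\ell(t)\le C\big(1+\ell^2L^{-2}V_L(t^*)\big).\tag{20}$$

*Proof.* Let $\ell_j=2^j\ell$, and choose $J\ge0$ so that $L=\ell_J$ lies in the stated interval. Put

$$k_j=\min\{2^j,2^{J-j}\},\qquad t_0=t,\qquad t_j=t_{j-1}-k_j\ell_j^2\quad(1\le j\le J).$$

Since $\sum_{j=1}^Jk_j\ell_j^2\le2L^2\le t/2$, the time $t^*=t_J$ lies in $[2L^2,16L^2]$.

Let $n_j=V_{\ell_j}(t_j)/\ell_j^2$ and $n_j^+=n_j+Ck_j/\ell_j^2$. By (17), we have $V_{\ell_j}\le\ell_j^2n_j^+$ on $[t_j,t_{j-1}]$, and $D_{\ell_j}\le Cn_j^+/k_j$ at some time in this interval. At that time, (6) gives

$$V_{\ell_{j-1}}/\ell_{j-1}^2\le(1+Ck_j^{-1/2})n_j^+.$$

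By (17), the left side grows by at most $Ck_j/\ell_j^2$ before $t_{j-1}$. Therefore

$$n_{j-1}\le(1+Ck_j^{-1/2})(n_j+Ck_j/\ell_j^2).$$

The sum $\sum k_j^{-1/2}$ is bounded independently of $J$, and $\sum k_j/\ell_j^2\le\ell^{-2}$. Hence $n_0\le C(n_J+\ell^{-2})$. □

**Theorem 1.** *Let a trajectory of (7) satisfy (9) and (10). Suppose that $x(t)$ is bounded and that $t^{-1/3}u(t)$ has a finite limit as $t\to\infty$; for instance, $\|u(t)\|=o(t^{1/3})$. Then every accumulation point of $x(t)$ solves (1).*

*Proof.* By (8) and (13), $\|G\|\le C(1+t)^{1/3}$. Solving $M\ddot z+B\dot z=-G$ for $\dot z$ shows that $|Z(t)|\le C(1+t)^{1/3}$.

*Step 1.* We claim that

$$\sup\{V_L(t^*)\mid2L^2\le t^*\le16L^2\}=o(L^{2/3})\quad\text{as }L\to\infty.\tag{21}$$

Fix $k\ge2$ and let $L\ge k$. Since $V_L(L)\le CL^{2/3}$, inequality (17) provides $t'\in[kL,2kL]$ with $D_L(t')\le C$. On $[t'-L,t'+L]$, the hypothesis shows that $z$ oscillates by at most $(Ck^{-2/3}+o(1))L^{1/3}$. Thus

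$$V_L(t')\le C(\operatorname{Var}_Lz+D_L)(t')\le(Ck^{-4/3}+o(1))L^{2/3}.$$

By (17), $V_L(t^*)\le V_L(t')+C$. As $k$ is arbitrary, (21) follows.

*Step 2.* We find $s=s(t)\ge t^{1/3}$ such that

$$I(t):=\int_{t-4s^2}^t|\dot Z|^2\,d\tau\longrightarrow0.\tag{22}$$

Fix an integer $J\ge1$ and put $\ell=2^Jt^{1/3}$. By (20) and (21), $V_\ell(t-2\ell^2)\le C$ for large $t$, where $C$ does not depend on $J$. Then (18) gives $\int_{t-\ell^2}^t|\dot Z|^2\le C$.

The $J$ intervals $[t-4s^2,t-s^2]$ with $s=2^jt^{1/3}$, $0\le j<J$, have disjoint interiors. On one of them, the integral of $|\dot Z|^2$ is at most $C/J$. For this $s$, averaging the first inequality in (5) over $[t-3s^2,t-2s^2]$ gives a time in that interval at which $V_s\le C/J$. Applying (18) from that time, we get $\int_{t-s^2}^t|\dot Z|^2\le C/J$. Letting $J$ tend to infinity sufficiently slowly with $t$ proves (22).

*Step 3.* For $0\le a\le s$, put $\Xi(\tau)=Z(\tau)-Z(\tau-a)$. By (12), (13), (16), and (19),

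$$\frac d{d\tau}|\Xi|^2\le C\big(|\dot Z(\tau)|^2+|\dot Z(\tau-a)|^2\big).$$

Moreover, $\int_{t-s^2}^t|\Xi|^2\le a^2I(t)$, so $|\Xi|^2\le I(t)$ somewhere in $[t-s^2,t]$. Consequently,

$$\sup_{0\le a\le s}|Z(t)-Z(t-a)|^2\le CI(t)\longrightarrow0.\tag{23}$$

*Step 4.* Let $t\to\infty$ along a sequence with $x(t)\to x'$. By (22), each interval $[t-s,t]$ contains a time at which $|\dot Z|^2\le I(t)$. At these times, (13) and (23) give $\bar x\to x'$ and $g(\bar x)_+\to0$. Hence $x'\in K$. The same estimates show that the mean of $\bar x$ over $[t-s,t]$ tends to $x'$.

For $y\in K$, take $w=(y,0)$ in (14). Since $\langle g(y),\bar u\rangle\le0$,

$$\frac d{dt}|Z-W|^2\le2\alpha\langle F(y),y-\bar x\rangle.\tag{24}$$

Integration gives

$$\frac{2\alpha}s\int_{t-s}^t\langle F(y),\bar x-y\rangle\,d\tau\le\frac{C_yt^{1/3}}s\,|Z(t)-Z(t-s)|\longrightarrow0.$$

Thus $\langle F(y),y-x'\rangle\ge0$, and $x'$ solves (1) by Lemma 1. □

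**Corollary 1.** *Let $\Omega$ be compact, let $K\ne\emptyset$, and let (2), (9), and (10) hold. Then*

$$|Z(t)|=O\big(t^{(1-\theta)/(2-\theta)}\big).\tag{25}$$

*If $\theta>1/2$, the distance from $x(t)$ to the solution set tends to zero.*

*Proof.* The first equation in (7) is a stable linear equation with bounded right side, so $x$ and $\dot x$ are bounded. Let $x^*$ be a solution and let $\tilde x=t^{-1}\int_0^t\bar x\,d\tau$. Convexity and (13) give $\|g(\tilde x)_+\|\le C(1+|Z(t)|)/t$. By (1),

$$\langle F(x^*),x^*-\tilde x\rangle\le\|F(x^*)\|\operatorname{dist}(\tilde x,K).$$

Integrating (24) with $y=x^*$ and using (2), we obtain $|Z(t)|^2\le C+Ct^{1-\theta}(1+|Z(t)|)^\theta$. This implies (25). For $\theta>1/2$, the exponent is less than $1/3$, and Theorem 1 applies. □

*Remark 1.* If a saddle point exists, taking it as $w$ in (14) shows that $Z$ is bounded. Theorem 1 therefore contains the conclusion of [6] under the assumptions used in its proof. The condition $1<\beta_1<\mu_1$ imposed there is not needed.

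## 4. Sharpness Results

In this section, one family of examples shows that neither exponent can be improved.

**Theorem 2.** *Let $0<\theta<1/2$ and $\gamma>1/3$. There exist $n$, $m$, a compact convex set $\Omega\subset\mathbb R^n$, an affine monotone $F$, and a linear $g$ such that (2) holds and $0$ is the only solution of (1), with the following property. For all parameters satisfying (9) and $\alpha^2(|F|^2+|g|^2)\le1/2$, and for all initial data, the trajectory of (7) satisfies $\|u(t)\|=O(t^\gamma)$, and $x(t)$ has an accumulation point $x^\dagger\in K$ with $\|x^\dagger\|\ge1$.*

In the example, the multiplier drifts outward while several of its coordinates rotate like the hands of a clock. At the rare times when all the hands line up, a second block of primal variables is pulled away from the solution.

**Example 1.** Fix an integer $N\ge12$, and put $d=3N-5$ and $m=2d+2$. Complex spaces carry their real inner products. Let $Y=\mathbb R\times\mathbb R\times\mathbb C^d$, $e=(1,0,0)$, and $f=(0,0,\mathbf 1)$, where $\mathbf 1=(1,\dots,1)$. Identify $Y$ isometrically with $\mathbb R^m$ so that $e$ becomes $m^{-1/2}(1,\dots,1)$.

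The variable $x=(x_1,x_2)$ has the blocks

$$x_1=(p,q,c_1,a_1)\in\mathbb C^d\times\mathbb C^d\times\mathbb R\times Y,\qquad x_2=(c_2,a_2)\in\mathbb R\times Y.$$

Define

$$F(x)=(\mathrm iq,\mathrm ip,1,0;\,1,0),\qquad g(x)=a_1+a_2.\tag{26}$$

The linear part of $F$ is skew-symmetric, $|F|=1$, and $|g|=\sqrt2$.

For an integer $\lambda\ge2$, set

$$\begin{gathered}\rho=\lambda^N,\quad s=\lambda^{3N},\quad T=\lambda^{6N-6},\quad H=\lambda^{2N+4},\quad\eta=\lambda^{-N-5},\\ e_\lambda=\big(1,-(2+\eta)/\lambda,0\big),\qquad b=H^{-1}(1,\lambda,-\lambda\mathbf 1).\end{gathered}\tag{27}$$

Let $\omega_j=2\pi\lambda^j/T$ for $0\le j<d$. The largest of these frequencies is $2\pi/s$. For $\zeta\in\mathbb C^d$, write $\omega\zeta=(\omega_j\zeta_j)_j$ and $A\zeta=(0,0,\mathrm i\rho\,\omega\zeta)\in Y$.

Let $U$ be the function that is affine on $[0,s]$ and on $[s,\infty)$, with $U(0)=\lambda$, $U(s)=\lambda\rho$, and $U(T)=H$. Denote its slopes by $\nu_1>\nu_2>0$, and put

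$$\Gamma_2=2\|e_\lambda\|^2\nu_2H,\qquad\Gamma_1=\Gamma_2+\|e_\lambda\|^2(\nu_1-\nu_2)\lambda\rho.$$

Up to factors bounded above and below independently of $\lambda$,

$$\nu_1\asymp\lambda^{1-2N},\quad\nu_2\asymp\lambda^{10-4N},\quad\Gamma_1\asymp\lambda^{2-N},\quad\Gamma_2\asymp\lambda^{14-2N}.\tag{28}$$

For $\max_j|\zeta_j|\le1$, define

$$\begin{aligned}X_0(\zeta)&=\big(\zeta/\lambda,\ 0,\ \lambda\rho\|A\zeta\|,\ 0\big),\\X_\iota(\zeta)&=\big(\zeta/\lambda,\ \tfrac12\lambda\rho^2\omega\zeta,\ \rho\langle f,A\zeta\rangle-\Gamma_\iota,\ \nu_\iota e_\lambda+A\zeta\big),\quad\iota=1,2.\end{aligned}\tag{29}$$

Let $\lambda_1=2$ and $\lambda_{k+1}=2^{\lambda_k}$. The objects formed with $\lambda=\lambda_k$ belong to *stage* $k$. Take $\Omega=\Omega_1\times\Omega_2$, where $\Omega_1$ is the convex hull of the points (29) of all stages, and $\Omega_2$ is the convex hull of $(0,0)$, $(1,0)$, and the points $(1,b)$ of all stages. We call these points *generators*. Since $X_0(0)=0$ and the points (29) and $b$ have norm $O(1/\lambda)$, both sets of generators are compact. Hence $\Omega$ is compact.

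The last component $a$ of the generators $X_1(\zeta)$, $X_2(\zeta)$, and $(1,b)$ satisfies $\langle e,a\rangle=\nu_1$, $\nu_2$, and $1/H$, respectively. We call these generators *infeasible*. All others have $a=0$. For large $\lambda=\lambda_k$, the rapid growth of the stages gives two facts.

(S1) At earlier stages, infeasible generators satisfy $\langle e,a\rangle\ge\lambda^{-1/2}$, and the points $X_0(\zeta)$ satisfy $c_1\ge\lambda^{-1/2}\|p\|$.

(S2) At later stages, the points (29) and $b$ have norm $O(2^{-\lambda})$.

Constants in this section do not depend on $k$.

**Lemma 6.** *In Example 1, the only solution of (1) is $0$, and (2) holds with the exponent $\theta_N=(N-7)/(2N-5)$.*

*Proof.* Let $x\in\Omega$ and $\epsilon=\|g(x)_+\|$. Both $\langle e,a_1\rangle$ and $\langle e,a_2\rangle$ are nonnegative, and their sum is at most $\epsilon$. In particular, the coordinates of $g(x)$ have a nonnegative sum, so $\|g(x)\|\le C\epsilon$. It also follows that

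$$K=K_1\times([0,1]\times\{0\}),$$

where $K_1$ is the convex hull of all the points $X_0(\zeta)$. On $K$ we have $q=0$, so (1) amounts to minimizing $c_1+c_2$ over $K$. The only minimizer is $0$.

It suffices to prove (2) for small $\epsilon>0$. Choose $k$ with $\lambda_{k+1}^{1-2N}<\epsilon\le\lambda_k^{1-2N}$, and let $\lambda=\lambda_k$. Write $x_1$ and $x_2$ as convex combinations of generators. Since $X_1$ and $X_2$ are affine, their terms of stage $k$ can be merged into $\vartheta_1X_1(\zeta^1)+\vartheta_2X_2(\zeta^2)$, where $\vartheta_\iota\nu_\iota\le\epsilon$.

By (S1), earlier infeasible generators have total weight at most $\lambda\epsilon$. Later generators have $\|a\|=O(\lambda_{k+1}^{1-2N})=O(\epsilon)$. At stage $k$, we have $\|A\zeta^1\|\le C\nu_1$ and $\|b\|\le C\lambda\langle e,b\rangle$. Therefore $\|a_2\|+\vartheta_1\|A\zeta^1\|\le C\lambda\epsilon$. Since $\|a_1+a_2\|\le C\epsilon$, also $\vartheta_2\|A\zeta^2\|\le C\lambda\epsilon$.

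At every stage, (28) and (29) give

$$\|X_\iota(\zeta)-X_0(\zeta)\|\le C(\Gamma_\iota+\lambda\rho\|A\zeta\|)\le C\lambda^{2-N}.$$

By convexity of the distance function,

$$\operatorname{dist}(x,K)\le C\big(\lambda^{N+2}\epsilon+\lambda_{k+1}^{2-N}+\vartheta_1\Gamma_1+\vartheta_2\Gamma_2\big).$$

By the choice of $k$, each of the first two terms is at most $\epsilon^{(N-3)/(2N-1)}\le\epsilon^{\theta_N}$. By (28), $\Gamma_\iota\le C\nu_\iota^{\theta_N}$, so $\vartheta_\iota\Gamma_\iota\le C(\vartheta_\iota\nu_\iota)^{\theta_N}\le C\epsilon^{\theta_N}$. □

*Proof of Theorem 2.* Choose $N$ so large that $\theta_N\ge\theta$ and $(1-\theta_N)/(2-\theta_N)\le\gamma$. The right side of (7) is globally Lipschitz, so the trajectory exists for all time, and it satisfies (10). Lemma 6 and Corollary 1 give every assertion except the one about $x^\dagger$. As before, $x$ and $\dot x$ are bounded. Fix a large stage $\lambda=\lambda_k$.

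*Step 1: A comparison curve.* Put $\kappa=\beta_1/\beta_2$ and $\tau=\alpha t/\beta_2$, and let primes denote derivatives in $\tau$. Let $r\in(0,1)$ solve

$$r+\kappa r^2/(\lambda\rho)^2=1.$$

Then $1-r=O(\lambda^{-2N-2})=o(\eta)$. For $0\le r\tau\le T$, define $\zeta_j(\tau)=r\exp(\mathrm ir\omega_j\tau)$ and $w=(x_w,u_w)$ by

$$x_w=\big(X_\iota(\zeta(\tau));\,0,0\big),\qquad u_w=U(\tau)e_\lambda+\rho\big(0,0,\zeta(\tau)/r-\mathbf 1\big),\tag{30}$$

where $\iota=1$ for $\tau<s$ and $\iota=2$ for $\tau\ge s$. This curve is smooth except for one bounded jump of $x_w$, and $u_w'=g(x_w)$.

We have $\lambda\le U\le2H$ and $U\ge\lambda\rho\min\{1,\tau/s\}$. The last term of $u_w$ has norm at most $C\rho\min\{1,\tau/s\}$. Thus $u_w$ has the form

$$v=U\big(e+O(1/\lambda)\big),\qquad\lambda\le U\le2H.\tag{31}$$

For large $\lambda$, any such $v$ lies in $\mathbb R^m_+$, so $w\in Q$. By (S1), $\langle v,a\rangle\ge\sqrt\lambda/2$ at earlier infeasible generators. With (S2), this shows that

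$$c_2+\langle v,a_2\rangle\ge0\quad\text{at all generators of }\Omega_2\text{ except }\hat x:=(1,b)\text{ of stage }k.\tag{32}$$

The dual component of $\Phi(w)+B\dot w/\alpha$ vanishes. Writing $X_\iota(\zeta(\tau))=(p_w,q_w,c_w,a_w)$, its two primal blocks are

$$\Lambda+\kappa(0,q_w',c_w',a_w')\quad\text{and}\quad(1,u_w),\qquad\Lambda:=(\mathrm iq_w+\kappa p_w',\ \mathrm ip_w,\ 1,\ u_w).$$

The vector $(q_w',c_w',a_w')$ has norm $O(\lambda\rho^2/s^2)$.

*Step 2: The first block.* For $l=1,2$ and a generator $X_l(\hat\zeta)$ of stage $k$, the terms containing $f$ cancel, and

$$\langle\Lambda,X_l(\hat\zeta)\rangle=\|e_\lambda\|^2\nu_lU-\Gamma_l+\Big(1+\frac{\kappa r}{(\lambda\rho)^2}-\frac1r\Big)\rho^2\sum_j\omega_j\langle\mathrm i\zeta_j,\hat\zeta_j\rangle.$$

The bracket is zero by the choice of $r$. By the definition of $\Gamma_1$ and $\Gamma_2$, the smaller of the two remaining values is attained at $l=\iota$ and is nonpositive.

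For the other generators of stage $k$,

$$\langle\Lambda,X_0(\hat\zeta)\rangle\ge(\lambda-C)\rho\|A\hat\zeta\|\ge0.$$

The pairing with $\Lambda$ is nonnegative at earlier points $X_0(\hat\zeta)$ by (S1), since $\|\mathrm iq_w+\kappa p_w'\|=O(\lambda^{1-N})$. At earlier infeasible generators, it is at least $\sqrt\lambda/2-C>0$. At later generators, it is at least $-CH2^{-\lambda}$. Hence

$$\langle\Lambda,X_\iota(\zeta(\tau))-y\rangle\le CH2^{-\lambda},\quad\forall y\in\Omega_1.\tag{33}$$

*Step 3: The second block.* By (32), only $\hat x$ can have a negative pairing with $(1,u_w)$. With $\sigma=r\tau\in[0,T]$, this pairing is

$$\psi=1+\langle u_w,b\rangle=1-(1+\eta)\frac{U(\tau)}H+\eta\lambda^2\sum_j(1-\cos\omega_j\sigma).$$

We claim that

$$\begin{aligned}&\psi\ge-2\eta&&\text{for }0\le\sigma\le T,\\&\psi\ge0&&\text{for }0\le\sigma\le T-s,\\&\psi=-\eta+o(\eta)&&\text{for }T-s/\lambda^2\le\sigma\le T.\end{aligned}\tag{34}$$

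The first line holds because $U/H\le1+O(1-r)=1+o(\eta)$.

The second line is clear for $\sigma\le T/2$, where $U/H\le1/2+o(1)$. Otherwise, $\chi=1-\sigma/T$ lies in $[\lambda^{1-d},1/2]$, so some $j$ with $0\le j<d$ satisfies $1/(2\lambda)<\lambda^j\chi\le1/2$. Since $\lambda$ is an integer,

$$1-\cos\omega_j\sigma=1-\cos(2\pi\lambda^j\chi)\ge2/\lambda^2.$$

This gives $\psi\ge\eta-o(\eta)>0$.

In the third line, the sum over $j$ is $O(\lambda^{-4})$, and $|1-U/H|\le C(s/T+1-r)=o(\eta)$. This proves (34).

*Step 4: The trajectory follows the curve.* Insert (32)–(34) into (14), and integrate on the two smooth pieces of $w$. Initially, $|Z-W|=O(\lambda)$. We have $\|w'\|\le C\lambda\rho/s$ for $\tau<s$ and $\|w'\|\le C\rho/s$ for $\tau>s$. Over the whole interval $0\le\sigma\le T$, we therefore get

$$\sup|Z-W|^2+\int|\dot Z|^2dt\le C\Big(\lambda^2+TH2^{-\lambda}+\frac{\lambda\rho^2T}{s^2}+\eta s+\frac{\lambda^2\rho^2}s\Big)\le C\lambda^{2N-5}.\tag{35}$$

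Since $u_w\ge0$ and $g(x)$ is bounded, (8) gives $\|\bar u-u_w\|\le C\lambda^{N-5/2}$. Thus

$$|\langle\bar u-u_w,b\rangle|\le C\lambda^{-N-11/2}=o(\eta).$$

Let $I_k$ be the interval of times $t$ with $T-s/\lambda^2\le\sigma\le T$. Its length is of order $\lambda^{3N-2}$. On $I_k$, the vector $\bar u$ has the form (31), and $1+\langle\bar u,b\rangle\le-\eta/2$.

*Step 5: The trajectory leaves the solution.* The second block of (7) is

$$\mu_1\ddot x_2+\beta_1\dot x_2+x_2=x_2^+=\Pi_{\Omega_2}\big(x_2-\alpha(1,\bar u)\big).$$

With $G_2=x_2-x_2^+$, Lemma 1 gives

$$\langle G_2,x_2-\hat x\rangle\ge\|G_2\|^2+\alpha\langle(1,\bar u),x_2^+-\hat x\rangle.$$

Write $x_2^+=(c_2^+,a_2^+)$ as a convex combination of generators, with weight $\vartheta$ on $\hat x$. Then $\vartheta\le c_2^+\le1$. On $I_k$, (32) yields

$$\langle(1,\bar u),x_2^+-\hat x\rangle\ge(\vartheta-1)(1+\langle\bar u,b\rangle)\ge\tfrac12\eta(1-c_2^+).$$

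Apply (12) to $\xi=x_2-\hat x$, extended by zero in the other components. We obtain

$$\frac d{dt}|\Xi|^2\le-\alpha\eta(1-c_2^+)\quad\text{on }I_k.\tag{36}$$

Since $\Xi$ is bounded independently of $k$, (35) and (36) give

$$\int_{I_k}\big(1-c_2^++|\dot Z|^2\big)\,dt\le C(\lambda^{N+5}+\lambda^{2N-5})=o(\lambda^{3N-2}).$$

Hence there are times $t_k\in I_k$, tending to infinity, at which $c_2^+\to1$ and $\dot Z\to0$. By (13), every accumulation point $x^\dagger$ of $x(t_k)$ lies in $K$ and has $c_2=1$. □

*Remark 2.* In Example 1, $\dot u(t)$ is bounded, as required in [6]. Indeed, (25) and (17) give $V_L(t^*)\le V_L(L)+C\le CL$ in (20). Thus $V_1$ is bounded, and (18) bounds $\dot z$ and $\ddot z$ in $L^2$ uniformly on unit intervals. So the failure comes from the growth of $u(t)$ itself.

*Remark 3.* The same problem also defeats two discrete methods of the form $z_{l+1}=\Pi_Q(z_l-\alpha\Phi(\bar z_l))$, from every $z_0\in Q$. One is the proximal method of multipliers, where $\bar z_l=z_{l+1}$ and $\alpha>0$ is arbitrary. The other is the extragradient method, where $\bar z_l=\Pi_Q(z_l-\alpha\Phi(z_l))$ and $\alpha\operatorname{Lip}\Phi<1$.

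In both cases, the argument for (15) and (16) applies with $\|h\|\le\delta\|P\|$ for some $\delta<1$. It gives $\|z_{l+1}-\bar z_l\|\le\|z_l-\bar z_l\|$ and

$$\|z_{l+1}-w\|^2-\|z_l-w\|^2+(1-\delta^2)\|z_l-\bar z_l\|^2\le2\alpha\langle\Phi(w),w-\bar z_l\rangle.$$

On $[l,l+1)$, replace $|Z-W|^2$ by $(l+1-t)\|z_l-w\|^2+(t-l)\|z_{l+1}-w\|^2$, and replace $|\dot Z|$ by $\|z_l-\bar z_l\|$. Differentiation gives (14) with $B=I$. Since $\|\bar u_l-u_l\|$ and $\|u_{l+1}-u_l\|$ are bounded, Steps 1–4 carry over. In Step 5, the projection inequality gives (36) with the increment of $\|x_{2,l}-\hat x\|^2$ on the left, and feasibility follows from $\alpha g(\bar x_l)\le u_{l+1}-u_l$. Thus both methods have a primal accumulation point in $K$ with $c_2=1$.

## 5. Conclusions

Under (9) and (10), and for bounded primal trajectories, the bound on the multipliers in [6] can be replaced by $\|u(t)\|=o(t^{1/3})$, and no saddle point is needed. On compact sets, an error bound with exponent above $1/2$ guarantees this growth condition. Example 1 shows that neither exponent can be improved over the class of all finite-dimensional problems.

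Two questions remain open. Theorem 1 covers multipliers asymptotic to $t^{1/3}v$ for a fixed vector $v$, but not all multipliers of order $O(t^{1/3})$, so the case $\theta=1/2$ is undecided. Also, the dimension of Example 1 grows as the thresholds are approached, and better exponents may hold in each fixed dimension.

## References

[1] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York, NY, USA, 2003.

[2] G. M. Korpelevich, "The extragradient method for finding saddle points and other problems," *Ekonomika i Matematicheskie Metody*, vol. 12, pp. 747–756, 1976.

[3] R. T. Rockafellar, "Monotone operators and augmented Lagrangian methods in nonlinear programming," in *Nonlinear Programming 3*, pp. 1–25, Academic Press, New York, NY, USA, 1978.

[4] A. S. Antipin, "Feedback-controlled saddle gradient processes," *Automation and Remote Control*, vol. 55, no. 3, pp. 311–320, 1994.

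[5] A. S. Antipin, "Minimization of convex functions on convex sets by means of differential equations," *Differential Equations*, vol. 30, no. 9, pp. 1365–1375, 1994.

[6] L. Wang, X. Chen, and J. Sun, "The second-order differential equation system with the controlled process for variational inequality with constraints," *Complexity*, vol. 2021, 2021.

[7] Y. Malitsky, "The primal-dual hybrid gradient method reduces to a primal method for linearly constrained optimization problems," arXiv:1706.02602, 2017.

[8] E. K. Ryu, Y. Liu, and W. Yin, "Douglas–Rachford splitting and ADMM for pathological convex optimization," *Computational Optimization and Applications*, vol. 74, pp. 747–778, 2019.

[9] R. Andrews, J. Carpentier, and A. Taylor, "Augmented Lagrangian methods for infeasible convex optimization problems and diverging proximal-point algorithms," arXiv:2506.22428, 2025.

[10] J. F. Sturm, "Error bounds for linear matrix inequalities," *SIAM Journal on Optimization*, vol. 10, no. 4, pp. 1228–1248, 2000.

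[11] R. D. C. Monteiro and B. F. Svaiter, "On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean," *SIAM Journal on Optimization*, vol. 20, no. 6, pp. 2755–2787, 2010.
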